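# RATE OF CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD FROM REMOTE MULTIPLIERS, WITH APPLICATION TO MATHEMATICAL PROGRAMS WITH SWITCHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a degenerate solution of a mathematical program with switching constraints (MPSC), Lagrange multipliers are not unique. The known rate results for the augmented Lagrangian method (ALM) then need a starting multiplier close to a suitable one. We remove this requirement, for general nonlinear programs and without any constraint qualification. We assume that the data have Lipschitz third derivatives, that some multiplier satisfies the second-order sufficient condition, that all multipliers are strictly complementary, and that the subproblems are minimized globally, up to a tolerance, over a neighborhood of the solution. Then, from any starting multiplier, the ALM with a large enough fixed penalty parameter and wide enough safeguards converges R-linearly, even if the limiting multiplier is critical. This fails with Hölder third derivatives, with a weakly active inequality, or with local subproblem minimizers. The rate need not improve as the penalty parameter grows. Under the MPSC linear independence constraint qualification, the second-order assumption says that a partial Hessian has a positive definite completion. If there is no positive semidefinite completion, subproblem minimizers cannot converge to the solution with bounded penalty parameters.

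2020 *Mathematics Subject Classification.* 90C26; 90C30; 65K05.

*Key words and phrases.* Mathematical program with switching constraints; augmented Lagrangian method; critical multiplier; linear convergence; matrix completion.

## 1. Introduction.

We study the mathematical program with switching constraints (MPSC)

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le 0,\ i=1,\dots,m,\\ & h_j(x)=0,\ j=1,\dots,p,\\ & G_t(x)H_t(x)=0,\ t=1,\dots,l,\end{array}\tag{1}$$

with twice continuously differentiable data on $\mathbb R^n$. The case $l=0$ is allowed, so (1) includes standard nonlinear programs. A feasible point is *degenerate* if $G_t$ and $H_t$ both vanish there for some $t$. The gradient of $G_tH_t$ is then zero, and the first-order conditions leave its multiplier undetermined.

Mehlitz [13] introduced stationarity concepts and constraint qualifications for (1). Guo, Li and Yang [8] applied the safeguarded augmented Lagrangian method (ALM) of [2] to it. Under tailored constraint qualifications, they showed that feasible accumulation points are strongly stationary if the multipliers are bounded, and weakly stationary otherwise. Related results for complementarity constraints are in [3, 11]. These theorems do not say how fast the method converges to a degenerate solution, or whether a finite penalty parameter suffices.

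For regular equality-constrained problems both questions have a classical answer [4, Chapter 2]. Under linear independence and the second-order sufficient condition (SOSC), any starting multiplier is admissible once the penalty parameter $\rho$ is large, and convergence is linear with factor $O(1/\rho)$. Fernández and Solodov [6] removed the constraint qualification, but their starting multiplier must be close to one satisfying SOSC. The extensions to noncritical multipliers [9] and to variational sufficiency [16] are also local in the multiplier. This restriction matters, because dual iterates on degenerate problems are often attracted to critical multipliers [10], near which these theorems do not apply.

We prove the following results.

1. **Linear convergence from any multiplier** (Theorem 3.3). Suppose that the data are $C^{3,1}$, that *some* multiplier satisfies SOSC, and that all multipliers are strictly complementary for $g$. Let the subproblems be minimized globally, up to a tolerance, over a neighborhood of the solution. For any starting multiplier, the ALM with large enough fixed $\rho$ and wide enough safeguards converges R-linearly. No constraint qualification is needed, and the limiting multiplier may be critical.
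2. **A criterion for the MPSC** (Theorem 3.4). Under MPSC LICQ, the second-order assumption is a positive definite completion property. If not even a semidefinite completion exists, subproblem minimizers can converge to the solution only if $\rho_k\to\infty$.
3. **A barrier for the rate** (Theorem 4.1). There are strongly convex quadratic problems with three switching constraints on which, from an open set of starts, the multipliers converge with any prescribed factor in $(0,1)$, whatever the penalty parameters. The usual update rule can therefore drive $\rho_k$ to infinity although a fixed value would suffice.

Theorem 3.3 does not contain the local result of [6], which needs less smoothness, no strict complementarity, and only approximate stationary points of the subproblems. Example 4.2 shows that none of our three stronger requirements can be dropped when the starting multiplier is remote.

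Section 2 fixes the terminology, Section 3 contains the convergence analysis, and Section 4 gives the examples.

## 2. Preliminaries.

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the componentwise product, and $\Pi_D$ for the projection onto a closed convex set $D$. A function is $C^{3,1}$ if its third derivatives are locally Lipschitz. Put

$$F:=(g,h,G\circ H),\qquad \Lambda:=\mathbb R^m_+\times\mathbb R^p\times\mathbb R^l,\qquad L(x,\mu):=f(x)+\langle\mu,F(x)\rangle,$$

where $\mu=(\mu_g,\mu_h,\mu_o)$. For a feasible point $x^*$, let

$$\begin{aligned}\mathcal I_g^*&:=\{i: g_i(x^*)=0\}, & \mathcal I_G^*&:=\{t: G_t(x^*)=0\ne H_t(x^*)\},\\ \mathcal I_{GH}^*&:=\{t: G_t(x^*)=H_t(x^*)=0\}, & \mathcal I_H^*&:=\{t: H_t(x^*)=0\ne G_t(x^*)\}.\end{aligned}$$

Let $c$ consist of the components of $F$ that vanish at $x^*$, and let $\mu_c$ be the corresponding part of $\mu$. Set $J:=c'(x^*)$ and $\mathcal T:=\ker J$.

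**Definition 2.1.** The multiplier set at $x^*$ is

$$\Lambda^*:=\{\mu\in\Lambda:\ \nabla_xL(x^*,\mu)=0,\ \langle\mu_g,g(x^*)\rangle=0\}.$$

The point $x^*$ is *S-stationary* if $\Lambda^*\neq\emptyset$; this agrees with the usual definition [12, 13]. A strictly complementary $\mu\in\Lambda^*$ is *critical* if the restriction of the bilinear form $\nabla^2_{xx}L(x^*,\mu)$ to $\mathcal T$ is singular.

**Definition 2.2.** [13] *MPSC LICQ* holds at $x^*$ if the following gradients at $x^*$ are linearly independent: $\nabla g_i$ for $i\in\mathcal I_g^*$, all $\nabla h_j$, $\nabla G_t$ for $t\in\mathcal I_G^*\cup\mathcal I_{GH}^*$, and $\nabla H_t$ for $t\in\mathcal I_H^*\cup\mathcal I_{GH}^*$.

We also use Finsler's lemma: if a symmetric matrix $S$ is positive definite on $\ker J$, then $S+rJ^\top J$ is positive definite for all large $r$.

## 3. Augmented Lagrangian method.

We first prove linear convergence without a constraint qualification, and then specialize to points satisfying MPSC LICQ.

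### 3.1. Linear convergence from remote multipliers.

The augmented Lagrangian of (1) is

$$L_\rho(x,\mu):=f(x)+\frac1{2\rho}\|\Pi_\Lambda(\mu+\rho F(x))\|^2 .$$

The following is the method of [2, 8] with projected multiplier estimates. We specify how the subproblems are solved, and we allow $\sigma=1$, which keeps the penalty parameter fixed.

**Algorithm 3.1.** Choose a closed set $U\subseteq\mathbb R^n$ and a closed, possibly unbounded box $B\subseteq\Lambda$ whose intervals for $\mu_g$ start at $0$. Choose $\mu^0\in B$, $\rho_0>0$, $\theta\in[0,1)$ and $\sigma\ge1$. Set $k=0$.

*Step 1.* Put $\bar\mu^k=\Pi_B(\mu^k)$. Find $x^{k+1}\in U$ such that, with $\beta_{k+1}$ as in Step 2,

$$L_{\rho_k}(x^{k+1},\bar\mu^k)\le\inf_{x\in U}L_{\rho_k}(x,\bar\mu^k)+\rho_k^{-1}\min\{1,\beta_{k+1}^6\}.\tag{2}$$

*Step 2.* Put $\mu^{k+1}=\Pi_\Lambda(\bar\mu^k+\rho_kF(x^{k+1}))$ and

$$\beta_{k+1}=\big\|\big(h(x^{k+1}),\ G(x^{k+1})\circ H(x^{k+1}),\ \min\{\mu_g^{k+1},-g(x^{k+1})\}\big)\big\|_\infty .$$

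*Step 3.* If $k=0$ or $\beta_{k+1}\le\theta\beta_k$, put $\rho_{k+1}=\rho_k$. Otherwise put $\rho_{k+1}=\sigma\rho_k$. Increase $k$ and return to Step 1.

We make four assumptions at a feasible point $x^*$.

- **(A1)** The data are $C^{3,1}$ near $x^*$.
- **(A2)** For some $\hat\mu\in\Lambda^*$, the matrix $S:=\nabla^2_{xx}L(x^*,\hat\mu)$ is positive definite on $\mathcal T$.
- **(A3)** Every $\mu\in\Lambda^*$ has $[\mu_g]_i>0$ for all $i\in\mathcal I_g^*$.
- **(A4)** $U$ is a neighborhood of $x^*$, the sublevel sets of $f$ in $U$ are bounded, and $x^*$ is the only global minimizer of (1) restricted to $U$.

Assumption (A3) is void if no inequality is active. Under (A3), assumption (A2) is the usual SOSC, so every small closed ball around $x^*$ satisfies (A4). By (A4) the subproblems have exact minimizers, so Step 1 can be carried out.

The proof rests on two lemmas.

**Lemma 3.1.** *Let (A1)–(A4) hold and let $R>0$. There are constants $\bar\rho\ge1$ and $\kappa,C>0$, and a closed ball $V\subseteq U$ centered at $x^*$, with the following property. Let $\rho\ge\bar\rho$, $\mu\in\Lambda$ and $\|\mu-\hat\mu\|\le R$. Let Steps 1 and 2 produce $(x,\mu^+)$ from $(\rho_k,\bar\mu^k)=(\rho,\mu)$. Then:*

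*(i) $\mu_c^+=\mu_c+\rho c(x)$, and the other components of $\mu^+$ vanish;*

*(ii) $x\in V$, and $x$ minimizes $f+\langle\mu_c,c\rangle+\frac\rho2\|c\|^2$ on $V$ up to an error $\|c(x)\|^6$;*

*(iii) $\|J^\top(\mu_c^+-\hat\mu_c)\|\le C\|x-x^*\|$;*

*(iv) $\|\mu^+-\hat\mu\|^2+\kappa\rho\|x-x^*\|^2\le\|\mu-\hat\mu\|^2$.*

*Proof.* Put $d=x-x^*$. All constants below are uniform in $\mu$, in $x$, and in large $\rho$. Comparing $x$ with $x^*$ in (2), and using that $\Pi_\Lambda$ is nonexpansive, we get

$$\|\mu^+\|^2\le\|\mu\|^2+2+2\rho\,(f(x^*)-f(x)),\qquad \rho\|\Pi_\Lambda F(x)\|\le\|\mu^+\|+\|\mu\|.\tag{3}$$

Since $f$ is bounded below on $U$, this gives $f(x)\le f(x^*)+O(1/\rho)$ and $\Pi_\Lambda F(x)=O(\rho^{-1/2})$. By (A4), $d\to0$ uniformly as $\rho\to\infty$.

By Finsler's lemma there are $r,\kappa>0$ with $S+rJ^\top J\succeq3\kappa I$. Hence $L(\cdot,\hat\mu)+r\|c\|^2\ge f(x^*)$ near $x^*$. For $i\in\mathcal I_g^*$ we have $[\hat\mu_g]_i>0$, so $[\hat\mu_g]_ig_i+rg_i^2\le C\max\{0,g_i\}$ near $x^*$. Therefore

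$$f(x^*)-f(x)\le C\|\Pi_\Lambda F(x)\|,$$

and (3) shows that $\mu^+$ is uniformly bounded.

Choose $V$ so small that the inactive $g_i$ are negative on $V$. For large $\rho$, their terms in $L_\rho(\cdot,\mu)$ vanish on $V$, and so do their components of $\mu^+$. The residual in Step 2 then satisfies $\beta\le\|c(x)\|\le C\|d\|$.

The gradient of $L_\rho(\cdot,\mu)$ is $C\rho$-Lipschitz on $V$, and at $x$ it equals the bounded vector $\nabla_xL(x,\mu^+)$. A gradient step from $x$ with stepsize $1/(C\rho)$ therefore stays in $V$. Using this step in (2) gives

$$\nabla_xL(x,\mu^+)=O(\beta^3)=O(\|d\|^3).\tag{4}$$

Thus every cluster point of $\mu^+$ as $\rho\to\infty$ lies in $\Lambda^*$. By (A3), $[\mu_g^+]_i>0$ for $i\in\mathcal I_g^*$ and all large $\rho$. This proves (i). On $V$, the function $f+\frac1{2\rho}\|\mu_c+\rho c\|^2$ majorizes $L_\rho(\cdot,\mu)$, with equality at $x$. This proves (ii).

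Let $\lambda=\mu_c^+-\hat\mu_c$. By (4),

$$c'(x)^\top\lambda=-\nabla_xL(x,\hat\mu)+O(\|d\|^3)=-Sd+O(\|d\|^2).$$

Since $\lambda$ is bounded, (iii) follows. The projection of $\lambda$ onto the range of $J$ is then $O(\|d\|)$, so $|\langle\lambda,Jd\rangle|\le C\|d\|\|Jd\|$. The trapezoidal rule $c(x)=\frac12(c'(x)+J)d+O(\|d\|^3)$ now yields

$$2\langle\lambda,c(x)\rangle\le-d^\top Sd+C\|d\|\|Jd\|+C\|d\|^3\le-\kappa\|d\|^2+C'\|c(x)\|^2$$

for small $d$. The last step uses Young's inequality and $Jd=c(x)+O(\|d\|^2)$. Finally,

$$\|\lambda\|^2=\|\mu_c-\hat\mu_c\|^2+2\rho\langle\lambda,c(x)\rangle-\rho^2\|c(x)\|^2,$$

so (iv) holds once $\rho\ge C'$. □

Lemma 3.1 gives convergence, but not a linear rate. The limiting Hessian of the augmented Lagrangian may be singular, and the linearized multiplier iteration may have the eigenvalue $-1$. The second effect resembles the edge of stability of gradient descent [5].

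The next lemma handles both. We show that, after two consecutive nearly idle steps, a weighted norm of the multiplier error can hardly decrease any more. Since the error tends to zero, it must already be small at that time.

**Lemma 3.2.** *Let $f$ and $c$ be $C^{3,1}$ near $x^*$, with $c(x^*)=0$, and let $\rho>0$. Let $x^j\to x^*$ and $\lambda^j\to\lambda^*$. Suppose that there are a neighborhood $V$ of $x^*$ and a constant $C_0$ such that, for all large $j$,*

*(a) $\lambda^j=\lambda^{j-1}+\rho c(x^j)$;*

*(b) $x^j$ minimizes $f+\langle\lambda^{j-1},c\rangle+\frac\rho2\|c\|^2$ on $V$ up to an error $C_0\|x^j-x^*\|^6$;*

*(c) $\sum_{i>j}\|x^i-x^*\|^2\le C_0\|\lambda^j-\lambda^*\|$.*

*Then $\{x^j\}$ and $\{\lambda^j\}$ converge R-linearly.*

*Proof.* **Part 1: normal form.** After an orthogonal transformation of its range, $c$ splits into a block with surjective derivative at $x^*$ and a block with zero derivative. We take the first block as part of a $C^{3,1}$ coordinate system centered at $x^*$. This preserves (a)–(c), with a new $C_0$ and a smaller $V$. Thus $x^*=0$, the vector $z$ is a block of $x$, and

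$$c(x)=(z,b(x)),\qquad b(x)=q(x)+O(\|x\|^3),$$

where $q$ is a homogeneous quadratic map. Write $(\lambda^j-\lambda^*)/\rho=(\nu^j,s^j)$, so that

$$\nu^j=\nu^{j-1}+z^j,\qquad s^j=s^{j-1}+b(x^j).$$

Define

$$\Psi:=\frac{f-f(0)+\langle\lambda^*,c\rangle}{\rho}+\frac12\|c\|^2,\qquad \Phi_j(x):=\Psi(x)+\langle\nu^j,z\rangle+\langle s^j,b(x)\rangle,$$

and let $\phi_j:=\inf_V\Phi_j$. By (b), $\Phi_{j-1}(x^j)=\phi_{j-1}+O(\|x^j\|^6)$. Compare $x^j$ with $x^j\pm t\xi$ for unit vectors $\xi$, first with $t=\|x^j\|^3$ and then with $t=\|x^j\|^2$. This gives

$$\nabla\Phi_{j-1}(x^j)=O(\|x^j\|^3),\qquad \nabla^2\Phi_{j-1}(x^j)\succeq-C\|x^j\|^2I.\tag{5}$$

If $x^j=0$, it is an exact minimizer and (5) holds as well.

Letting $j\to\infty$ in (b) shows that $\Psi\ge0=\Psi(0)$ on $V$. Hence

$$\Psi(x)=\tfrac12A[x,x]+\tfrac16T[x,x,x]+O(\|x\|^4),$$

with $A\succeq0$ and $T$ symmetric and trilinear. We complete the square in the variables other than $z$, and apply one rotation to both $z$ and $\nu$. We may then assume that $x=(u,w,z)$ and

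$$A[x,x]=\|w\|^2+\sum_i\alpha_iz_i^2,\qquad\alpha_i\ge0.$$

Any of these blocks may be absent. Let $K:=\{(u,0,0)\}$. Since $\Psi\ge0$, we have $T[\xi,\xi,\xi]=0$ on $K$. By polarization,

$$T=0\quad\text{on }K\times K\times K.\tag{6}$$

Split $\nu=(v,y)$, where $v$ contains the components with $\alpha_i=\frac12$ and $y$ contains the others.

**Part 2: the size of the steps.** Let $M_k:=\sup_{j\ge k}\|(\nu^j,s^j)\|$. By (c), it suffices to find $N$ such that $M_{k+N}\le M_k/2$ for all large $k$. Fix a large $k$ and write $M=M_k$. We may assume $0<M\le1$. From now on, $C$ and the constants in $O(\cdot)$ do not depend on $k$ or on the parameters $\eta,\delta,N$ below.

For $j>k$, put

$$r_j:=\|x^j\|^2+M\|x^j\|,\qquad \varepsilon_j:=r_j+\|y^{j-1}\|+\|y^j\|.$$

By (c), $\sum_{j>k}\|x^j\|^2\le CM$. In particular, $\|x^j\|\le CM^{1/2}$ and $\varepsilon_j\le CM$. The first relation in (5) reads

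$$Ax^j+\tfrac12T[x^j,x^j,\cdot]+(0,0,\nu^{j-1})=O(\|x^j\|^3+M\|x^j\|).\tag{7}$$

Hence $w^j=O(r_j)$ and $\alpha_i\nu_i^j+(1-\alpha_i)\nu_i^{j-1}=O(r_j)$. It follows that

$$v^j+v^{j-1}=O(r_j),\qquad \nu^j+\nu^{j-1}=O(\varepsilon_j),\qquad A[x^j,x^j]=\tfrac12\|z^j\|^2+O(\varepsilon_j^2).\tag{8}$$

The recursion for $\nu_i^j$ is a contraction forward in $j$ if $\alpha_i>\frac12$, and backward in $j$ if $\alpha_i<\frac12$. Since $\nu^j\to0$, there is $\zeta\in(0,1)$ such that

$$\|y^j\|\le C\zeta^{j-a}\|y^a\|+C\sum_{i>a}\zeta^{|j-i|}r_i\qquad(j\ge a\ge k).\tag{9}$$

The sequence $(r_j)_{j>k}$ is the sum of a sequence of $\ell^1$-norm $O(M)$ and a sequence of $\ell^2$-norm $O(M^{3/2})$. By (9) with $a=k$ and Young's convolution inequality, $(\varepsilon_j)_{j>k}$ is bounded by a sum of the same kind. With the Cauchy–Schwarz inequality we obtain, for every $\eta\in(0,1)$,

$$\sum_{j>k}\varepsilon_j^2\le CM^2,\qquad \sum_{j>k:\ \varepsilon_j\le\eta M}\varepsilon_j^2\le C\eta M^2+CM^{5/2}.\tag{10}$$

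**Part 3: an almost nondecreasing quantity.** Define

$$E_j:=\tfrac12\|\nu^j\|^2+\|s^j\|^2,\qquad \psi_j:=\phi_j+\|\nu^j\|^2,\qquad W_j:=E_j-\tfrac32\psi_j.$$

We claim that, for $j>k$,

$$W_j\ge W_{j-1}-C\varepsilon_j^2,\qquad |W_{j-1}-E_{j-1}|\le CM\varepsilon_j.\tag{11}$$

Write $A_j=A[x^j,x^j]$, $T_j=\frac16T[x^j,x^j,x^j]$ and $Q_j=\langle s^{j-1},q(x^j)\rangle$, and put

$$D_j:=\|\nu^j\|^2-\|\nu^{j-1}\|^2=\langle\nu^j+\nu^{j-1},z^j\rangle=2\langle\nu^{j-1},z^j\rangle+\|z^j\|^2.$$

We expand $\Phi_{j-1}(x^j)$, then $\langle\nabla\Phi_{j-1}(x^j),x^j\rangle$, and then the *next* function $\Phi_j$ at the *reflected* point $-x^j\in V$. Since $\|x^j\|^4+M\|x^j\|^3\le r_j^2$ and $s^j-s^{j-1}=O(\|x^j\|^2)$, we get

$$\phi_{j-1}=\tfrac12A_j+T_j+\langle\nu^{j-1},z^j\rangle+Q_j+O(r_j^2),\tag{12}$$

$$0=A_j+3T_j+\langle\nu^{j-1},z^j\rangle+2Q_j+O(r_j^2),\tag{13}$$

$$\phi_j\le\tfrac12A_j-T_j-\langle\nu^j,z^j\rangle+Q_j+O(r_j^2).\tag{14}$$

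Also $\|s^j\|^2-\|s^{j-1}\|^2=2Q_j+O(r_j^2)$. By (8) and (13),

$$E_j-E_{j-1}=\tfrac12D_j+2Q_j+O(r_j^2)=-3T_j+O(\varepsilon_j^2).\tag{15}$$

Subtracting (12) from (14) gives $\psi_j-\psi_{j-1}\le-2T_j+O(r_j^2)$. The cubic terms therefore cancel in the lower bound for $W_j-W_{j-1}$, which proves the first part of (11).

Next, $D_j$ and $Q_j$ are $O(M\varepsilon_j)$, and by (15) so is $T_j$. By (8) and (12),

$$\psi_{j-1}=\tfrac14\|\nu^j+\nu^{j-1}\|^2+T_j+Q_j+O(\varepsilon_j^2)=O(M\varepsilon_j).$$

This proves the second part. In particular, $W_j\to0$.

**Part 4: short intervals after a quiet index.** Let $\delta\in(0,1)$. Call $a\ge k$ *quiet* if $\varepsilon_{a+1}\le\delta M$ and $\varepsilon_{a+2}\le\delta M$. We claim that

$$E_{a'}\ge E_a-C\delta M^2-CNM^{5/2}\qquad\text{if $a$ is quiet and }a\le a'\le a+N.\tag{16}$$

Let $\xi^j:=(u^j,0,0)\in K$. For $\xi\in K$, let $P(\xi)$ have the components $T[e_i,\xi,\xi]$, where $\alpha_i=\frac12$ and $e_i$ is the unit vector of the coordinate $z_i$.

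By (8), the part of $z^j$ with $\alpha_i=\frac12$ equals $-2v^{j-1}+O(\varepsilon_j)$. The rest of $z^j$ and the vector $w^j$ are $O(\varepsilon_j)$. So (6) gives

$$T[x^j,\xi,\xi]=-2\langle v^{j-1},P(\xi)\rangle+O(\varepsilon_j\|\xi\|^2)\qquad(\xi\in K).$$

The second relation in (5) now yields

$$\langle v^{j-1},P(\xi)\rangle\le\langle s^{j-1},q(\xi)\rangle+C\varepsilon_j\|\xi\|^2\qquad(\xi\in K).$$

We use this for $j=a+1$ and $j=a+2$. Since $v^{a+1}=-v^a+O(\delta M)$ and $s^{a+1}=s^a+O(\delta M)$, we obtain

$$|\langle v^a,P(\xi)\rangle|\le\langle s^a,q(\xi)\rangle+C\delta M\|\xi\|^2\qquad(\xi\in K).\tag{17}$$

For every $j>k$ we have $x^j=\xi^j+O(M)$ and $\xi^j=O(M^{1/2})$. Hence (7) and the update of $s$ give

$$v^j=-v^{j-1}-P(\xi^j)+O(M^{3/2}),\qquad s^j=s^{j-1}+q(\xi^j)+O(M^{3/2}).$$

Summing over $a<j\le a'$, we find

$$(-1)^{a'-a}v^{a'}=v^a+\sum_j\pm P(\xi^j)+O(NM^{3/2}),\qquad s^{a'}=s^a+\sum_jq(\xi^j)+O(NM^{3/2}).$$

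By convexity of the squared norm,

$$E_{a'}\ge\tfrac12\|v^a\|^2+\|s^a\|^2+\sum_j\Big(2\langle s^a,q(\xi^j)\rangle-|\langle v^a,P(\xi^j)\rangle|\Big)-CNM^{5/2}.$$

By (17), the sum is at least $-C\delta M\sum_j\|\xi^j\|^2\ge-C\delta M^2$. Since $\|y^a\|\le\delta M$, (16) follows.

**Part 5: conclusion.** Let $\eta\in(0,1)$ and $\delta=\eta^3$. By (10), at most $C\delta^{-2}$ indices are not quiet. Choose an integer $N$ exceeding this bound; it depends on $\eta$ but not on $k$. The quiet indices $a_0<a_1<\cdots$ then satisfy $a_0\le k+N$ and $a_{i+1}-a_i\le N$.

Again by (10), at most $C\eta^{-2}$ of the intervals $(a_i,a_{i+1}]$ contain an index $j$ with $\varepsilon_j>\eta M$. Across each such interval, $W$ decreases by at most $C\delta M^2+CNM^{5/2}$, by (16) and the second part of (11). Across all the other intervals together, it decreases by at most $C\eta M^2+CM^{5/2}$, by (10) and the first part of (11). Since $W_j\to0$, every quiet $a$ satisfies

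$$E_a\le W_a+C\delta M^2\le C\eta M^2+C\eta^{-2}NM^{5/2}.$$

Now $M_k\to0$. So for $k$ large, depending on $\eta$, we have $\|(\nu^a,s^a)\|\le C\sqrt\eta\,M$ at every quiet index.

It remains to bound the other indices $j\ge a_0$. By (c), $\sum_{i>a_0}\|x^i\|^2\le C\sqrt\eta\,M$. This gives $\|s^j\|\le C\sqrt\eta\,M$. By (9) with $a=a_0$, it also gives $\|y^j\|\le C\sqrt\eta\,M+CM^{3/2}$. If $a$ is the last quiet index not exceeding $j$, then (8) gives

$$\|v^j\|\le\|v^a\|+C\sum_{a<i\le j}r_i\le C\sqrt\eta\,M+CNM^{3/2}.$$

Thus $M_{k+N}\le C\sqrt\eta\,M_k+CNM_k^{3/2}$. Choose $\eta$ with $C\sqrt\eta\le\frac14$. Then $M_{k+N}\le M_k/2$ for all large $k$. □

We can now prove the main result.

**Theorem 3.3.** *Let (A1)–(A4) hold, let $R>0$, and let $B$ contain $\{\mu\in\Lambda:\|\mu-\hat\mu\|\le R\}$. There is $\bar\rho$ such that every run of Algorithm 3.1 with $\rho_0\ge\bar\rho$ and $\|\mu^0-\hat\mu\|\le R$ satisfies $x^k\to x^*$ and $\mu^k\to\mu^*$ for some $\mu^*\in\Lambda^*$.*

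*If $\{\rho_k\}$ is bounded, in particular if $\sigma=1$, there are $C>0$ and $\gamma\in(0,1)$, depending on the run, such that*

$$\|x^k-x^*\|+\|\mu^k-\mu^*\|\le C\gamma^k\qquad(k\ge1).$$

*Proof.* Take $\bar\rho$ from Lemma 3.1. By Lemma 3.1(iv) and induction, $\|\mu^k-\hat\mu\|\le R$ and $\bar\mu^k=\mu^k$ for all $k$. Moreover, $\sum_k\rho_k\|x^{k+1}-x^*\|^2<\infty$, so $x^k\to x^*$.

By Lemma 3.1(iii), the component of $\mu_c^k-\hat\mu_c$ in the range of $J$ tends to zero. By Lemma 3.1(i), its component in $\ker J^\top$ has increments $O(\rho_k\|x^{k+1}-x^*\|^2)$, which are summable. Hence $\mu^k$ converges, and its limit $\mu^*$ lies in $\Lambda^*$ by (4). Summing Lemma 3.1(iv) gives

$$\kappa\rho_0\sum_{i>k}\|x^i-x^*\|^2\le\|\mu^k-\hat\mu\|^2-\|\mu^*-\hat\mu\|^2\le2R\,\|\mu^k-\mu^*\|.$$

If $\{\rho_k\}$ is bounded, it is eventually constant. Lemma 3.2 then applies with $\lambda^k=\mu_c^k$. □

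### 3.2. Degenerate solutions of the MPSC.

Let $x^*$ be S-stationary and satisfy MPSC LICQ. The components $[\mu_o]_t$, $t\in\mathcal I_{GH}^*$, of a multiplier are arbitrary, and all other components are unique. The linear forms

$$d\mapsto\nabla G_t(x^*)^\top d,\qquad d\mapsto\nabla H_t(x^*)^\top d\qquad(t\in\mathcal I_{GH}^*)$$

are independent on $\mathcal T$, so they extend to a coordinate system on $\mathcal T$.

For $t\in\mathcal I_{GH}^*$, the Hessian of $G_tH_t$ at $x^*$ is $\nabla G_t\nabla H_t^\top+\nabla H_t\nabla G_t^\top$. In the above coordinates, changing $[\mu_o]_t$ therefore changes exactly one symmetric pair of entries of the matrix of $\nabla^2_{xx}L(x^*,\mu)$ on $\mathcal T$. Let $\mathcal H$ be this matrix with those entries left unspecified. Its symmetric completions correspond one-to-one to the elements of $\Lambda^*$.

**Theorem 3.4.** *Let $x^*$ be S-stationary and satisfy MPSC LICQ.*

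*(i) Suppose that $\mathcal H$ has a positive definite completion and that (A1) and (A3) hold. Then the conclusions of Theorem 3.3 hold for every sufficiently small closed ball $U$ around $x^*$.*

*(ii) Suppose that $\mathcal H$ has no positive semidefinite completion. In Step 1, let $x^{k+1}$ be any unconstrained local minimizer of $L_{\rho_k}(\cdot,\bar\mu^k)$. If $x^k\to x^*$, then*

$$\liminf_{k\to\infty}\ \rho_k\|x^{k+1}-x^*\|^2>0,$$

*and in particular $\rho_k\to\infty$.*

*Proof.* A positive definite completion is the same as (A2), so (i) follows from Theorem 3.3.

For (ii), let $i\notin\mathcal I_g^*$. For some $\epsilon>0$ and all large $k$ we have $[\mu_g^{k+1}]_i\le\max\{0,[\mu_g^k]_i-\rho_0\epsilon\}$. So the inactive inequalities eventually do not contribute near $x^{k+1}$.

In $L_{\rho_k}$, replace each $\max\{0,\cdot\}^2$ by the plain square if its argument at $x^{k+1}$ is nonnegative, and by zero otherwise. This gives a $C^2$ local majorant that agrees with $L_{\rho_k}$ at $x^{k+1}$. Hence, for large $k$,

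$$\nabla_xL(x^{k+1},\mu^{k+1})=0,\qquad\nabla^2_{xx}L(x^{k+1},\mu^{k+1})+\rho_k\,c'(x^{k+1})^\top c'(x^{k+1})\succeq0.\tag{18}$$

Suppose that $\rho_k\|x^{k+1}-x^*\|^2\to0$ along a subsequence, and fix $d\in\mathcal T$. The components of $c$ other than $G_tH_t$, $t\in\mathcal I_{GH}^*$, have independent gradients at $x^*$. So there are $d^k\to d$ orthogonal to their gradients at $x^{k+1}$. The remaining gradients are $O(\|x^{k+1}-x^*\|)$. Along the subsequence, (18) thus gives

$$(d^k)^\top\nabla^2_{xx}L(x^{k+1},\mu^{k+1})\,d^k\ge-o(1).\tag{19}$$

By (18) and (19), any cluster point of these multipliers would give a positive semidefinite completion. Hence their norms tend to infinity.

Let $\tilde\mu$ be a cluster point of $\mu^{k+1}/\|\mu^{k+1}\|$ along the subsequence. By (18) and MPSC LICQ, only the components $[\tilde\mu_o]_t$, $t\in\mathcal I_{GH}^*$, can be nonzero. By (19),

$$\sum_{t\in\mathcal I_{GH}^*}[\tilde\mu_o]_t\,(\nabla G_t(x^*)^\top d)(\nabla H_t(x^*)^\top d)\ge0\qquad(d\in\mathcal T).$$

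The linear forms here are independent on $\mathcal T$, so $\tilde\mu=0$. This contradicts $\|\tilde\mu\|=1$. □

Theorem 3.4 does not decide the borderline case in which semidefinite completions exist but all are singular.

With at most one degenerate pair, the natural second-order condition on the branches already gives a positive definite completion.

**Corollary 1.** *Let $x^*$ be S-stationary, let MPSC LICQ, (A1) and (A3) hold, and let $|\mathcal I_{GH}^*|\le1$. Suppose that, for some $\mu\in\Lambda^*$, we have $d^\top\nabla^2_{xx}L(x^*,\mu)d>0$ for all nonzero $d\in\mathcal T$ such that*

$$(\nabla G_t(x^*)^\top d)(\nabla H_t(x^*)^\top d)=0\qquad(t\in\mathcal I_{GH}^*).$$

*Then Theorem 3.4(i) applies.*

*Proof.* This is immediate if $\mathcal I_{GH}^*=\emptyset$. Otherwise, the block of $\mathcal H$ belonging to the coordinates outside the degenerate pair is positive definite. Its Schur complement is a $2\times2$ matrix with positive diagonal. Choose the free entry so that this matrix is diagonal. □

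## 4. Examples.

### 4.1. A rate that does not improve with the penalty parameter.

In the local theory [4, 6], convergence becomes superlinear when $\rho_k\to\infty$. From remote multipliers this fails.

**Theorem 4.1.** *Let $\gamma\in(0,1)$, and let the box $B\subseteq\mathbb R^3$ contain $0$ in its interior. There are a positive definite quadratic form $f$ on $\mathbb R^6$, a nonempty open set $\Omega\subseteq B$, and a critical multiplier $\mu^*$ at the solution $0$ of*

$$\min\ f(x)\quad\text{s.t.}\quad x_tx_{t+3}=0,\ t=1,2,3,$$

*with the following property. Let $U=\mathbb R^6$ and $\mu^0\in\Omega$, and let the subproblems be solved exactly. Then, for every sequence of positive penalty parameters,*

$$\frac{\|\mu^{k+1}-\mu^*\|}{\|\mu^k-\mu^*\|}\to\gamma .$$

*If Step 3 is used with $\sigma>1$ and $\theta<\gamma$, then $\rho_k\to\infty$.*

This problem satisfies MPSC LICQ and (A1)–(A4) with $\hat\mu=0$.

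*Proof.* Choose $\vartheta\in(0,\pi/4)$ with $\cos2\vartheta=\gamma$, and choose $\alpha$ with $\sqrt2\cos2\alpha=\tan\vartheta$. Let $K\subset\mathbb R^6$ be the plane of points

$$x_t=r\cos(\varphi-\tfrac{2\pi t}3+\alpha),\qquad x_{t+3}=r\cos(\varphi-\tfrac{2\pi t}3-\alpha)\qquad(r\ge0,\ \varphi\in\mathbb R).$$

On $K$ we have $c_t(x)=\frac{r^2}2\big(\cos2\alpha+\cos(2\varphi-\frac{4\pi t}3)\big)$. With $e=(1,1,1)/\sqrt3$, it follows that

$$c(K)=\{\varrho(\sin\vartheta\,e+\cos\vartheta\,\xi):\ \varrho\ge0,\ \xi\perp e,\ \|\xi\|=1\},$$

and that $\langle e,c\rangle>0$ on $K\setminus\{0\}$. By Finsler's lemma,

$$f(x):=\operatorname{dist}(x,K)^2+\epsilon\langle e,c(x)\rangle$$

is positive definite for small $\epsilon>0$. We also take $\epsilon$ so small that $\mu^*:=-\epsilon e$ is interior to $B$. This multiplier is critical, since $L(x,\mu^*)=\operatorname{dist}(x,K)^2$.

Write $\mu=\mu^*-R\omega$ with $R>0$ and $\|\omega\|=1$, and substitute $x=\sqrt{R/\rho}\,u$. The subproblem and the update become

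$$\min_u\ \frac1R\operatorname{dist}(u,K)^2+\frac12\|c(u)-\omega\|^2,\qquad\mu^+=\mu^*-R\,(\omega-c(u)).$$

Neither depends on $\rho$. Comparison with $u=0$ gives $\operatorname{dist}(u,K)^2\le R/2$ and $\|c(u)\|\le2$. Since $f$ is positive definite, the minimizers are bounded for $R\le1$. Hence, as $R\to0$ and $\omega\to\omega_0$, every cluster point of $c(u)$ is a nearest point to $\omega_0$ in $c(K)$.

Let $\omega_0=\cos\chi\,e+\sin\chi\,\xi$, with $\xi\perp e$ a unit vector and $\chi\in[\vartheta/2,\pi/4]$. The nearest point is then unique, and it is the first term in

$$\omega_0=\sin(\chi+\vartheta)\,(\sin\vartheta\,e+\cos\vartheta\,\xi)+\cos(\chi+\vartheta)\,(\cos\vartheta\,e-\sin\vartheta\,\xi).$$

The second term makes the angle $\vartheta$ with $e$, and its length lies in a compact subset of $(0,1)$. By compactness, the convergence as $R\to0$ is uniform over these directions. So, for small $R_0$, the open set

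$$\Omega:=\{\mu^*-R\omega:\ 0<R<R_0,\ \|\omega\|=1,\ \vartheta/2<\angle(\omega,e)<\pi/4\}$$

lies in $B$ and is invariant, and $R_k:=\|\mu^k-\mu^*\|$ decreases geometrically. The angles then tend to $\vartheta$. Therefore

$$R_{k+1}/R_k\to\cos2\vartheta=\gamma,\qquad\|\mu^{k+1}-\mu^k\|/R_k\to\sin2\vartheta.$$

Finally, let $\sigma>1$ and suppose that $\{\rho_k\}$ is bounded. Then $\beta_{k+1}\le\theta\beta_k$ for all large $k$. But $\beta_{k+1}=\|\mu^{k+1}-\mu^k\|_\infty/\rho_k$, so $\beta_k^{1/k}\to\gamma$. Hence $\gamma\le\theta$. □

The limiting map in this proof projects onto the most distant of the half-spaces $\{\mu:\langle\mu-\mu^*,c(u)\rangle\ge0\}$, $u\in K\setminus\{0\}$. It is the relaxation method of Agmon [1] and Motzkin and Schoenberg [14], zigzagging toward the vertex of a narrow cone.

Three constraints are needed for a homogeneous example of this form. With one or two, the joint range of $(f,c)$ is convex, by the theorems of Dines and Polyak on two quadratic forms, and on three forms in at least three variables with a positive definite combination [15]. Optimality of $x^1$ then makes $L(\cdot,\mu^1)$ bounded below, hence nonnegative. If $\mu^1\in B$, the next exact iterate is $x^2=0$.

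### 4.2. The assumptions of Theorem 3.3.

**Example 4.2.** For $3\le\alpha<4$, consider

$$\min\ a^2+b^2+|a|^\alpha\quad\text{s.t.}\quad(a+b)(a-b)=0.$$

MPSC LICQ and (A2) hold at the origin, with $\hat\mu=0$. Let $U$ be the closed ball of radius $\frac12$ around the origin. Take $B=\Lambda$, $\mu_o^0=-2$, and any fixed $\rho\ge4$.

The subproblem is strictly convex in $(a^2,b^2)\in\mathbb R^2_+$. Write $\mu_o^k=-1-s_k$. The optimality conditions show that exact minimizers satisfy $s_k>0$ and

$$b_k=0,\qquad a_k^2=(2s_k/\alpha)^{2/(\alpha-2)},\qquad s_k+\rho a_k^2=s_{k-1}.$$

These points are interior to $U$, since $\rho a_k^2<s_0=1$. As $2/(\alpha-2)>1$, we have $s_k\to0$ and $s_k/s_{k-1}\to1$. So neither the points nor the multipliers converge R-linearly. This gives three counterexamples.

(a) For $3<\alpha<4$, the third derivatives are Hölder continuous with exponent $\alpha-3$. So the Lipschitz condition in (A1) cannot be replaced by any Hölder condition of smaller exponent.

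(b) Replace $|a|^\alpha$ by $a^3$. The points above with $\alpha=3$ and $a_k>0$ are strict local minimizers of the subproblems. So local minimization is not enough, even for polynomial data.

(c) In (b), add the constraint $-a\le0$, with $\mu_g^0=0$. For $-\frac12\le a<0$ we have $a^3+\frac\rho2a^2>|a|^3$. The same points are therefore global minimizers on $U$, and $\mu_g^k=0$ for all $k$. So (A3) cannot be dropped, although the Hessian at $\hat\mu=0$ is positive definite on the whole space.

### 4.3. A minimizer without a completion.

**Example 4.3.** For $1/\sqrt2<\tau<1$, consider

$$\begin{array}{ll}\min&\frac12\|x\|^2+\tau(x_1x_3+x_1x_4+x_2x_3-x_2x_4)\\ \text{s.t.}&x_1x_2=0,\quad x_3x_4=0.\end{array}$$

The objective is positive definite on each of the four feasible planes. So the origin is the unique global minimizer, and it satisfies MPSC LICQ and the branchwise condition of Corollary 1. The specified off-diagonal entries of $\mathcal H$ form a four-cycle, the basic obstruction to completion in [7].

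A positive semidefinite completion would be the Gram matrix of unit vectors $v_1,\dots,v_4$. The standard proof of Tsirelson's inequality then gives

$$4\tau=\langle v_1,v_3+v_4\rangle+\langle v_2,v_3-v_4\rangle\le\|v_3+v_4\|+\|v_3-v_4\|\le2\sqrt2,$$

a contradiction. By Theorem 3.4(ii), local subproblem minimizers cannot converge to the solution with bounded penalty parameters. Thus Corollary 1 does not extend to two degenerate pairs.
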